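# The Dimension-Free Complexity of Lipschitz Finite-Sum Coupled Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sum coupled compositional optimization (FCCO) is used to train ReLU networks under non-smooth risks, yet its convergence theory for such risks assumes smooth or weakly convex inner functions. When both layers are only Lipschitz, the known guarantees grow polynomially with the dimension. We remove this dependence and determine the price of doing so.

(i) We give a stochastic momentum method that finds a $(\delta,\epsilon)$-Goldstein stationary point of the original objective. With $n$ blocks and $\delta\le\epsilon$, it uses $O(\delta^{-1}\epsilon^{-3})$ stochastic Jacobians and $\tilde O(n\delta^{-2}\epsilon^{-7})$ oracle calls in total. It needs no smoothness, convexity or regularity condition.

(ii) We prove that every randomized algorithm needs $\delta^{-2}\epsilon^{-7+o(1)}$ calls when $\delta$ is any fixed positive power of $\epsilon$.

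For fixed $n$ and $\delta=\epsilon^c$ with $c\ge1$, the dimension-free complexity is therefore $\delta^{-2}\epsilon^{-7+o(1)}$.

## 1 Introduction

We study the FCCO problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(g_i(w)),\qquad g_i(w)=\mathbb E\,g_i(w,\xi),\tag{1}$$

where $f_i:\mathbb R^{d_1}\to\mathbb R$ and $g_i:\mathbb R^d\to\mathbb R^{d_1}$ are Lipschitz. Group distributionally robust learning and exact penalties for expectation constraints have this form, with hinge outer functions.

Hu et al. [2] proved an $O(\epsilon^{-6})$ bound for weakly convex FCCO. Chen et al. [1] reached $O(\epsilon^{-5})$ with momentum methods by smoothing the outer functions. Two gaps remain. First, the losses of ReLU networks, such as the ResNet trained in [1], are in general neither smooth nor weakly convex. Second, the guarantees of [1] concern a smoothed objective or a relaxed measure, unless the inner Jacobians satisfy a regularity condition. We ask whether stationarity of $F$ itself can be reached from Lipschitz continuity alone, at a cost independent of the dimension, and what that cost is.

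**Table 1.** Results for non-smooth compositions, with $n$ fixed. WC means weakly convex and $\nearrow$ means non-decreasing.

| Result | $f_i$ | $g_i$ | Stationarity | Oracle calls |
|---|---|---|---|---|
| SONX [2] | WC, $\nearrow$ | WC | near | $O(\epsilon^{-6})$ |
| SONEX [1] | WC | smooth | approximate | $O(\epsilon^{-5})$ |
| ALEXR2 [1] | convex, $\nearrow$ | WC | near, after smoothing | $\tilde O(\epsilon^{-5})$ |
| Liu et al. [5] | Lipschitz | Lipschitz | Goldstein | $\mathrm{poly}(d,1/\delta,1/\epsilon)$ |
| **Theorem 4.2** | Lipschitz | Lipschitz | Goldstein | $\tilde O(\delta^{-2}\epsilon^{-7}+\delta^{-1}\epsilon^{-8})$ |
| **Theorem 5.1** | Lipschitz | Lipschitz | Goldstein | at least $\delta^{-2}\epsilon^{-7+o(1)}$ |

**Novelty.** An arbitrarily small error in $g_i(w)$ can change $\nabla f_i(g_i(w))$ by a constant, so no batch size makes the gradient bias uniformly small. We allow a large bias and prevent it from accumulating. Each error lies in the range of a sampled Jacobian. We perturb each query by a Gaussian combination of earlier Jacobians, which makes the new error nearly uncorrelated with the old ones. We call this *Jacobian smoothing*.

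**Contributions and Significance.** Our first result is, to our knowledge, the first dimension-free guarantee for Goldstein stationarity of (1) with two Lipschitz layers. Its number of iterations and Jacobians has the order that is optimal for stochastic optimization without composition.

Our second result shows that the much larger total number of calls is necessary. It holds for all randomized algorithms, even if they know the outer function completely. At $\delta=\epsilon$ the complexity is $\epsilon^{-9+o(1)}$, so the rate of [1] cannot be extended to Lipschitz layers.

## 2 Related work

**FCCO and non-smooth compositions.** Smooth FCCO is analyzed in [3, 4] and weakly convex FCCO in [1, 2]. Giovannelli et al. [7] treat a non-smooth outer function with a smooth inner one. For several non-smooth layers, Ruszczyński [6] proves asymptotic convergence under generalized differentiability. The closest work is that of Liu, Luo and Low [5]. Their gradient-free methods reach Goldstein stationarity for two Lipschitz layers at a cost polynomial in $d$.

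**Goldstein stationarity.** Dimension-free methods for a single Lipschitz function appear in [8, 9]. Cutkosky et al. [10] obtain the optimal stochastic rate $\delta^{-1}\epsilon^{-3}$, and Kornowski [11] gives a lower bound of that order with exact gradients. These methods need unbiased gradients, which (1) does not provide. We take random sampling along a segment from [8] and the online-learning update from [10].

**Smoothing and variance reduction.** Efficient black-box smoothing incurs a dimension-dependent smoothness constant [12]. Our analysis uses no smoothness constant. Gaussian noise aligned with surrogate gradients has been used to guide random search [13], with a different purpose. Our value estimator adapts SPIDER and nested variance reduction [14, 15].

**Lower bounds.** We use the chain idea of [16], the rarely informative oracle of [17], and the concealment of a slope by concentration of measure, as in [18]. Nested binary search also occurs in lower bounds for Tarski fixed points [19]. Our search problem and its embedding in a Lipschitz function are constructed below.

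## 3 Preliminaries

Jacobians $\nabla g$ are $d\times d_1$ matrices, and $g_i(w,\mathcal B)$ is the average over a batch $\mathcal B$. We write $\partial F$ for the Clarke subdifferential and $\Pi_R$ for projection onto the centered ball of radius $R$.

**Definition 3.1.** Let $\partial_\delta F(w)=\operatorname{conv}\bigcup_{\|x-w\|\le\delta}\partial F(x)$. A random point $w$ is *$(\delta,\epsilon)$-stationary* if $\mathbb E\operatorname{dist}(0,\partial_\delta F(w))\le\epsilon$.

A nearly $\epsilon$-stationary point in the sense of [1, 2] is $(\epsilon,\epsilon)$-stationary. Near stationarity is intractable for general Lipschitz functions [12].

**Assumption 3.2.** For every $i$:

- A1. $f_i$ is $C_f$-Lipschitz.
- A2. $g_i(\cdot,\xi)$ is Lipschitz, and $\|\nabla g_i(w,\xi)\|_F\le C_i(\xi)$ for almost every $w$, where $\mathbb E\,C_i(\xi)^2\le C_g^2$.
- A3. $\mathbb E\|g_i(w,\xi)-g_i(w)\|^2\le\sigma^2$ for all $w$.

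In addition, $F(w_0)-\inf F\le\Delta$. We set $L=C_fC_g$.

**Remark:** For scalar inner functions, A2 says that the sample losses have a square-integrable Lipschitz constant. In general, the Frobenius norm is at most $\sqrt{d_1}$ times the Lipschitz constant.

An *oracle call* specifies $i$ and two points. The oracle draws a fresh $\xi$ and returns the value and Jacobian of $g_i(\cdot,\xi)$ at both points, with the zero matrix where no Jacobian exists. Our method uses only the values in most calls.

## 4 Jacobian Smoothing of Lipschitz FCCO

Smoothing the outer function does not suffice in this setting. Take $f(u)=u_1+[u_2]_+$ and $g(w)=(-|w|/2,\,w)$ on $\mathbb R$. Then $F(w)=w/2$ has slope $1/2$ everywhere. Yet replacing $f$ by its Moreau envelope with any parameter $\mu>0$ creates a strict local minimum at $w=\mu/2$.

We therefore smooth in the decision variable, mainly along the directions in which earlier gradient errors can lie.

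### 4.1 A double-loop momentum method

**Algorithm 1: Jacobian-smoothed momentum (JSM)**

**Input:** $w_0,K,T,R$. Set $\eta=\dfrac{R}{L\sqrt T}$, $\lambda=\dfrac{R}{C_gT}$ and $\tau=\dfrac{C_gR}{T^{3/2}}$. All vectors $\omega$ below are fresh standard Gaussians.

For $k=0,\dots,K-1$, set $z_0=0$ and perform these steps for $t=0,\dots,T-1$.

1. Draw $s_t\sim U[0,1)$ and put $a_t=w_k+s_tz_t$. Obtain estimates $u_{t,i}$ with $\mathbb E\|u_{t,i}-g_i(a_t)\|^2\le\tau^2$.
2. Put $x_t=a_t+\zeta_t$, where $\zeta_t=\lambda\big(\sum_{r<t}J_r\omega_{t,r}+C_g\omega_t/\sqrt d\big)$.
3. Draw a uniform index $i$ and a batch $\mathcal B$ of $T^2$ samples. Put
$$\hat g_t=u_{t,i}+g_i(x_t,\mathcal B)-g_i(a_t,\mathcal B)+\tau\omega_t'/\sqrt{d_1}.$$
4. With $\xi$ the first sample of $\mathcal B$, put $J_t=\nabla g_i(x_t,\xi)$ and $G_t=J_t\nabla f_i(\hat g_t)$.
5. Update the clipped momentum $z_{t+1}=\Pi_R(z_t-\eta G_t)$.

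After the inner loop, put $w_{k+1}=w_k+z_t$ for a uniform $t\in\{0,\dots,T-1\}$.

**Output:** $w_k$ for a uniform $k\in\{0,\dots,K-1\}$.

The two isotropic noise terms only ensure that the derivatives exist almost surely. Although $G_t$ is biased, its errors add up as if they were independent.

**Theorem 4.1.** Under Assumption 3.2, every inner loop satisfies

$$\mathbb E\Big\|\sum_{t<T}\big(G_t-\nabla F(x_t)\big)\Big\|\le5L\sqrt T,\qquad \big|\mathbb E\langle G_t-\nabla F(x_t),z_t\rangle\big|\le\frac{2LR}{\sqrt T}\quad\text{for all }t.$$

The proof is in Appendix A.

### 4.2 Convergence and oracle complexity

Step 1 can track all $n$ inner functions by nested differences. Alternatively, it can draw a fresh batch for the selected block only.

**Theorem 4.2.** Suppose Assumption 3.2 holds, $\delta>0$ and $0<\epsilon\le L$. Let $R=\delta/2$ and $K=\lceil4\Delta/(\delta\epsilon)\rceil$, and let $T$ be the least power of $4$ with $T\ge(24L/\epsilon)^2$. Then JSM returns a $(\delta,\epsilon)$-stationary point of $F$ using $KT$ stochastic Jacobians. With $\bar\sigma=\sigma/(C_gR)$, its expected number of calls is

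$$\tilde O\big(nT^3(\bar\sigma^2+K\bar\sigma+K\sqrt T)\big)\ \text{ with tracking},\qquad O(KT^3+KT^4\bar\sigma^2)\ \text{ with fresh batches}.$$

**Remark:** For constant $C_f,C_g,\sigma,\Delta$, the Jacobian count is $O(\delta^{-1}\epsilon^{-3})$. The two call counts are $\tilde O(n\delta^{-2}\epsilon^{-7}+n\delta^{-1}\epsilon^{-8})$ and, for $\delta\le1$, $O(\delta^{-3}\epsilon^{-9})$. None of these bounds involves $d$ or $d_1$, and the last does not involve $n$. The proof is in Appendix B.

## 5 A Matching Lower Bound

**Theorem 5.1.** Fix $c>0$ and $n\ge1$. Let $\epsilon$ be sufficiently small and $\delta=\epsilon^c$. Suppose a randomized algorithm returns a $(\delta,\epsilon)$-stationary point on every instance of Assumption 3.2 with $C_f=C_g=\sigma=\Delta=1$, in every dimension. Then its expected number of calls on some instance is at least

$$\delta^{-2}\epsilon^{-7}\exp\Big(-O\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\Big),$$

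where the implied constant depends only on $c$. This holds even if the outer functions are known and $d_1=O(\epsilon^{-2})$.

**Corollary 5.2.** For fixed $n$ and $\delta=\epsilon^c$ with fixed $c\ge1$, the dimension-free oracle complexity of this class is $\delta^{-2}\epsilon^{-7+o(1)}$.

The proof is in Appendix C. We outline it here, ignoring factors $\epsilon^{o(1)}$.

Place a slope $\epsilon$ along a hidden direction $v$ in a space of dimension $\epsilon^{-2}$, and confine it to a tube of radius $\delta\epsilon$ around $v$. A query chosen without knowing $v$ has correlation about $\epsilon$ with it. The slope therefore changes the queried value by only $\delta\epsilon^3$, which takes $\delta^{-2}\epsilon^{-6}$ samples to detect. A chain of $1/\epsilon$ such stages gives the bound.

The difficulty is that a ball of radius $\delta$ leaves the tube, and stationarity must be excluded there too. Leaving a tube will activate a visible slope around a cycle. Following the cycle reveals one comparison in a search problem and leads to another tube. The search problem needs more comparisons than the algorithm has calls.

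## 6 Conclusions and Discussion

Lipschitz continuity of both layers suffices for dimension-free Goldstein stationarity in FCCO. The number of Jacobians is the same as without composition. The extra cost comes from estimating inner values to accuracy $\delta\epsilon^3$, and that cost is unavoidable in general.

The lower bound uses a very large $d$, a vector-valued inner function and a non-convex outer function. It leaves room for better rates with scalar inner functions or convex outer functions. We have not determined the optimal dependence on $n$ or the complexity for $\delta\gg\epsilon$. The batches of JSM are large, and the methods of [1] have better rates on the smaller class they cover.

## A Proofs of Technical Results

Let $\mathcal F_t$ be the history through Step 1 of iteration $t$. Conditionally on it, $x_t$ and $\hat g_t$ have densities. By Rademacher's and Fubini's theorems, all derivatives below exist almost surely. Dominated convergence gives $\mathbb E_\xi\nabla g_i(x,\xi)=\nabla g_i(x)$ for almost every $x$. By A2,

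$$\mathbb E\|J_t\|_F^2\le C_g^2,\qquad\mathbb E\|G_t\|^2\le L^2,\qquad\mathbb E\|\zeta_t\|^2\le\lambda^2TC_g^2=R^2/T.\tag{2}$$

### A.1 Decorrelation

**Lemma A.1.** Let $q=\sum_{r<t}J_r\alpha_r$, where the $\alpha_r$ are $\mathcal F_t$-measurable and $\|\alpha_r\|\le\alpha C_f$ for a constant $\alpha$. Then $|\mathbb E\langle G_t-\nabla F(x_t),q\rangle|\le2\alpha L^2$.

*Proof.* Condition on $\mathcal F_t,i,\mathcal B,\omega_t'$ and consider the Lipschitz function

$$\phi(x)=f_i\big(u_{t,i}+g_i(x,\mathcal B)-g_i(a_t,\mathcal B)+\tau\omega_t'/\sqrt{d_1}\big)-f_i(g_i(x)).$$

Integrate by parts in the Gaussian vectors $\omega_{t,r}$ and then take total expectations. This gives

$$\lambda\,\mathbb E\langle\nabla\phi(x_t),q\rangle=\mathbb E\Big[\phi(x_t)\sum_{r<t}\langle\alpha_r,\omega_{t,r}\rangle\Big].\tag{3}$$

Almost surely, $\nabla\phi(x_t)=\nabla g_i(x_t,\mathcal B)\nabla f_i(\hat g_t)-\nabla(f_i\circ g_i)(x_t)$. Since $\hat g_t$ is symmetric in the samples of $\mathcal B$, we may replace the batch Jacobian by $J_t$ inside the expectation. The left side of (3) is therefore $\lambda\mathbb E\langle G_t-\nabla F(x_t),q\rangle$.

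The error $\hat g_t-g_i(x_t)$ is a sum of three uncorrelated terms: the error of $u_{t,i}$, the batch error and the added Gaussian. Each has second moment at most $\tau^2$. For the batch error, this follows from $C_g^2\mathbb E\|\zeta_t\|^2/T^2\le\tau^2$. Thus $\mathbb E\phi(x_t)^2\le3C_f^2\tau^2$. Cauchy–Schwarz in (3) gives the bound $2C_f\tau\cdot\alpha C_f\sqrt T/\lambda=2\alpha L^2$. ∎

### A.2 Proof of Theorem 4.1

Where $g_i$ and $f_i\circ g_i$ are differentiable, A1 gives $|\langle\nabla(f_i\circ g_i),e\rangle|\le C_f\|\nabla g_i^\top e\|$ for every $e$. Hence

$$\nabla(f_i\circ g_i)(x_t)=\nabla g_i(x_t)\,y_t^*$$

for a vector with $\|y_t^*\|\le C_f$. Take the solution of minimum norm, which is a measurable function of $(i,x_t)$. This step does not require $f_i$ to be differentiable at $g_i(x_t)$.

Put $G_t^*=J_ty_t^*$. Then $\mathbb E[G_t^*\mid\mathcal F_t,x_t]=\nabla F(x_t)$, and martingale orthogonality gives

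$$\mathbb E\Big\|\sum_{t<T}(G_t^*-\nabla F(x_t))\Big\|^2\le L^2T.$$

The vector $S_t=\sum_{r<t}(G_r-G_r^*)$ has the form required by Lemma A.1 with $\alpha=2$. Therefore

$$\mathbb E\|S_{t+1}\|^2=\mathbb E\|S_t\|^2+2\mathbb E\langle G_t-\nabla F(x_t),S_t\rangle+\mathbb E\|G_t-G_t^*\|^2\le\mathbb E\|S_t\|^2+12L^2.$$

The first claim follows because $1+\sqrt{12}<5$.

The projection $\Pi_R$ multiplies its argument by a number in $[0,1]$. Thus $z_t=-\eta\sum_{r<t}c_{t,r}G_r$ with $\mathcal F_t$-measurable $c_{t,r}\in[0,1]$. Lemma A.1 with $\alpha=\eta$ gives the second claim. ∎

## B Convergence Analysis of JSM

### B.1 Proof of Theorem 4.2: stationarity

Fix $k$. For every $\|v\|\le R$, expanding $\|z_{t+1}-v\|^2$ and summing gives

$$\sum_t\langle G_t,z_t-v\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|G_t\|^2.$$

Maximize over $v$ and take expectations. The right side is then at most $LR\sqrt T$. With $\bar G=T^{-1}\sum_t\nabla F(x_t)$, Theorem 4.1 yields

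$$\frac1T\sum_t\mathbb E\langle\nabla F(x_t),z_t\rangle+R\,\mathbb E\|\bar G\|\le\frac{8LR}{\sqrt T}.$$

Given the earlier iterations, $s_t$ and $\zeta_t$ are independent. Integrating over $s_t$ and using (2),

$$\mathbb E\langle\nabla F(x_t),z_t\rangle=\mathbb E[F(w_k+z_t+\zeta_t)-F(w_k+\zeta_t)]\ge\mathbb E[F(w_k+z_t)-F(w_k)]-\frac{2LR}{\sqrt T}.$$

It follows that $R\,\mathbb E\|\bar G\|\le\mathbb E[F(w_k)-F(w_{k+1})]+10LR/\sqrt T$.

By (2) and Markov's inequality, $\|x_t-w_k\|>\delta$ has probability at most $1/T$. For each such $t$, replace $\nabla F(x_t)$ in $\bar G$ by an element of $\partial F(w_k)$. The resulting average lies in $\partial_\delta F(w_k)$ and differs from $\bar G$ by at most $2L/T$ in expected norm. Averaging over $k$ gives

$$\frac1K\sum_k\mathbb E\operatorname{dist}(0,\partial_\delta F(w_k))\le\frac{\Delta}{RK}+\frac{12L}{\sqrt T}\le\epsilon.$$

### B.2 Proof of Theorem 4.2: oracle calls

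Step 3 uses $KT^3$ calls in total. A fresh batch in Step 1 needs $\lceil\sigma^2/\tau^2\rceil=\lceil\bar\sigma^2T^3\rceil$ samples, and only the batch of the selected block has to be evaluated. This proves the second bound.

For tracking, we use nested partitions of the iterations $(k,t)$. Write $T=4^J$, and let $Q$ be the largest power of two not exceeding $\max\{1,\min\{K,\bar\sigma\}\}$.

- At inner level $j=0,\dots,J$, two iterations share a cell if they have the same $k$, $\lfloor t/2^j\rfloor$ and $\lfloor2^{J-j}s_t\rfloor$. The cells at level $0$ are singletons.
- At outer level $j=0,\dots,\log_2Q$, they share a cell if they have the same $\lfloor k/2^j\rfloor$.

There are $H=O(\log(KT))$ levels. For a cell $C$, let $a_C$ be the point $a_t$ of its first iteration, and let $C^+$ be its parent cell. At that iteration, compute an estimate $u_C$ of $g_i(a_C)$ for each $i$, treating parents first.

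For a top cell, average $1+\lfloor H\sigma^2/\tau^2\rfloor$ fresh samples. For any other cell, put

$$u_C=u_{C^+}+g_i(a_C,\mathcal B)-g_i(a_{C^+},\mathcal B),\qquad|\mathcal B|=1+\big\lfloor HC_g^2\|a_C-a_{C^+}\|^2/\tau^2\big\rfloor,$$

with a fresh batch. This procedure uses no future $s_t$.

Condition on all the $s_t$, which fixes the partitions. The error of a singleton is then a sum of $H$ martingale differences, each with second moment at most $\tau^2/H$. So the requirement of Step 1 holds.

Apart from at most $HKT$ calls due to rounding, the expected cost per block is

$$HT^3\Big(\sum_{C\text{ top}}\bar\sigma^2+\sum_{C\text{ not top}}\mathbb E\|a_C-a_{C^+}\|^2/R^2\Big).$$

We bound the terms in parentheses by level.

- **Inner levels.** Level $j$ has at most $KT^{3/2}4^{-j}$ cells. By (2), two points in one cell have root mean square distance at most $2^{j-J}R+2^j\eta L=2^{j+1}R/\sqrt T$. Any two points of one inner loop are within $2R$. Each inner level thus contributes $O(K\sqrt T)$.
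- **Outer levels below the top.** Level $j$ has at most $2K/2^j$ cells, and their parents have diameter $O(2^jR)$. These levels contribute $O(KQ)=O(K+K\bar\sigma)$ in total.
- **Top level.** It contributes at most $2K\bar\sigma^2/Q=O(\bar\sigma^2+K\bar\sigma)$.

Adding these terms and multiplying by $n$ proves the first bound. ∎

## C Analysis of the Lower Bound

The notation of this appendix is independent of Algorithm 1. It suffices to treat one block, since it can be repeated $n$ times.

Let $h$ and $k$ be large integers with $e^{C_0h}\le k\le h^h$, where $C_0$ is a sufficiently large absolute constant. The constants in $e^{O(h)}$ are absolute and do not depend on $C_0$. Put $\chi(s)=\min\{1,[s]_+\}$, and let $\operatorname{clip}_r$ be projection onto $[-r,r]$.

We use the following *direction test*. If $\langle\nabla\Phi,e\rangle\le-b<0$ almost everywhere on a ball around $u$ of radius greater than $r$, then $\operatorname{dist}(0,\partial_r\Phi(u))\ge b/\|e\|$.

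### C.1 A nested search problem

Put $N=64^h$. The coordinates of $y\in\mathbb R^m$ are divided into levels $j=1,\dots,h$, where level $j$ has $m_j=8^{h+j}$ coordinates. Let $y_{<j}$ collect the earlier levels. It has fewer than $m_j/7$ coordinates. Put $Y=[-1,N+2]^m$.

**Boxes.** For level $j$, cut the real line into half-open *slots* of length $\zeta_j=1/(4hm_j)$. Color the slots cyclically by the coordinates of level $j$. A *box* of coordinate $i$ is a product of closed intervals in the space of $y_{<j}$, each the closure of a maximal run of slots not colored $i$. Keep the finitely many boxes that meet the projection of $Y$. A coordinate of level $1$ has one trivial box.

The boxes of $i$ have side less than $1/(4h)$ and are at least $\zeta_j$ apart in $\ell_\infty$. If no coordinate of $y_{<j}$ has color $i$, then $y_{<j}$ lies in a box $c$ of $i$. Let $\mathcal C_j(y)$ be the set of these pairs $(i,c)$. It has at least $6m_j/7$ elements and depends only on the slots containing the coordinates of $y_{<j}$.

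**Keys.** Each pair $(i,c)$ has an independent uniform *target* $y^*_{i,c}\in\{1,\dots,N\}$. A *key* is a triple $\kappa=(i,c,b)$ with integer $b\in[-1,N+2]$. Its level is the level $j$ of $i$. Let $I_\kappa$ be whichever of $(-\infty,b-1]$, $\{b\}$ and $[b+1,\infty)$ contains the target. On $Y$ define

$$V_\kappa(y)=\operatorname{dist}(y_i,I_\kappa)-32hmN\operatorname{dist}_\infty(y_{<j},c),$$

$$\nu_\kappa(y)=\min\{V_\kappa(y),\,1-|y_i-b|\},\qquad\nu_j(y)=\max_{\kappa\text{ of level }j}[\nu_\kappa(y)]_+.$$

These functions are $e^{O(h)}$-Lipschitz. Also $V_\kappa\le2N$, and $V_\kappa(y)>0$ forces $\operatorname{dist}_\infty(y_{<j},c)<\zeta_j/4$.

Call $\kappa$ *adjacent* to $y$ if $|y_i-b|<1$ and $\operatorname{dist}_\infty(y_{<j},c)<\zeta_j/2$. At most $2m$ keys are adjacent, and all others have $\nu_\kappa(y)\le0$.

Call $y$ *$j$-consistent* if $\nu_{j'}(y)<1/2$ for all $j'\ge j$. Every point is $(h+1)$-consistent. Taking $b$ nearest to $y_i$ shows that

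$$y\text{ is }j\text{-consistent and }(i,c)\in\mathcal C_j(y)\quad\Longrightarrow\quad|y_i-y^*_{i,c}|<1/2.\tag{4}$$

**Queries.** A search query $y\in Y$ *exposes* the adjacent keys of every level $j$ for which $y$ is $(j+1)$-consistent. The answer lists their intervals $I_\kappa$. Thus exposure starts at level $h$ and moves toward level $1$, stopping after the first level with $\nu_j(y)\ge1/2$.

**Lemma C.1.** For any search strategy, the probability that one of its first $h^h-1$ queries is $1$-consistent is at most $h^{-2h}$.

*Proof.* We may assume that the strategy is deterministic. Call $(i,c)$ *lucky* if $(i,c,y^*_{i,c})$ is among the first $3h$ distinct keys of this pair to be exposed. Keys of one pair exposed together are ordered by $b$.

Fix a set $\mathcal C$ of pairs and all targets outside it. For each lucky pair, record the outcomes of the comparisons preceding the equality. This is a binary string of length less than $3h$. If all pairs of $\mathcal C$ are lucky, their strings allow the run to be replayed, and so determine their targets. This event therefore has probability at most $(2^{3h}/N)^{|\mathcal C|}=2^{-3h|\mathcal C|}$.

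At most $2^{13h}$ slots meet $[-1,N+2]$, so $\mathcal C_j(y)$ takes at most $2^{13hm_j/7}$ values. Outside an event of probability at most $\sum_j2^{-5hm_j/7}\le h^{-2h}$, every set $\mathcal C_j(y)$ contains a pair that is not lucky. Assume this holds.

We prove the following claim by downward induction on $j$. For each $j$-consistent query $y$, at least $h^{h+1-j}$ queries $y'$ made no later than $y$ satisfy

$$\|y'_{<j}-y_{<j}\|_\infty\le\frac{h+1-j}{2h}.$$

For $j=h+1$, take $y$ itself. For $j\le h$, choose $(i,c)\in\mathcal C_j(y)$ that is not lucky. By (4), $y$ exposes its target key, so more than $3h$ keys of this pair have been exposed. Choose $h$ of them whose integers $b$ differ pairwise by at least $3$.

The queries that exposed them are $(j+1)$-consistent. Their $i$-th coordinates differ pairwise by more than $1$, and their levels before $j$ are within $1/(2h)$ of $y_{<j}$. Apply the induction hypothesis to each. The resulting $h$ families are disjoint because $(h-j)/(2h)<1/2$. This proves the claim, and the case $j=1$ proves the lemma. ∎

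### C.2 One stage

The variable of a stage is $u=(t,y,x)$, where $t\in\mathbb R$, $y\in\mathbb R^m$, and $x$ consists of blocks in $\mathbb R^k$. Each key owns $S$ blocks. One of them, chosen independently and uniformly, is its *address* and is denoted $x_\kappa$. The number $S$ is chosen last, and no constant depends on it. Let $\bar y$ be the projection of $y$ onto $Y$, and let $\bar x=\Pi_{2k}(x)$.

**The tube.** Draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$ and put $\theta=h/\sqrt k$. For $a\in\mathbb R^k$ define

$$W(a)=\max\{\langle e,a\rangle:\|e\|\le1,\ |\langle e,v\rangle|\le\theta\},\qquad\lambda(a)=\chi\Big(\frac{W(a)}{10\theta}-1\Big).$$

The function $W$ is positively homogeneous and $1$-Lipschitz, and it is $\theta$-Lipschitz along $v$. It satisfies $\theta\|a\|\le W(a)\le\|a\|$. Hence $\lambda$ is $0.1$-Lipschitz along $v$, and $\lambda(a)<1$ implies $\|a\|<20$.

Call $a$ *typical* if $a=0$ or $|\langle v,a\rangle|<\theta\|a\|$. In that case $W(a)=\|a\|$. By Hoeffding's inequality, a fixed $a$ is atypical with probability at most $2e^{-h^2/2}$.

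**The cycle.** Read $t$ modulo $h+5$. Let $\beta$ be continuous and periodic with $\beta(0)=0$. Its slope is $(h+3)/2$ on $[h+2,h+4]$ and $-1$ elsewhere. For $t\in[0,h+5)$ and a key $\kappa$ of level $j$, put

$$\alpha(t)=\chi\Big(\frac{h+5-t}{4}\Big),\qquad R_j(t)=2N\chi(2j+1-2t),$$

$$\psi_\kappa(t,y)=\chi\big(10(V_\kappa(y)-R_j(t))-1\big),$$

$$o_\kappa(y)=\chi\big(10\min\{\nu_\kappa(y)-0.1,\ 0.45-\nu_{j+1}(y),\dots,0.45-\nu_h(y)\}\big).$$

The slack $R_j$ falls from $2N$ to $0$ during *phase $j$*, the interval $[j,j+\frac12]$. The product $\alpha\psi_\kappa$ is continuous across periods, because $\alpha$ vanishes at the end of a period and $\psi_\kappa=0$ for $t\in[0,1]$.

**The stage function.** Define $\Phi=\Phi^0+\langle v,p\rangle+\Omega$, where

$$\begin{aligned}\Phi^0(u)&=\beta(t)+16h\,\alpha(t)\max_\kappa\lambda(\bar x_\kappa)\psi_\kappa(t,\bar y),\\ p(u)&=4h\sum_\kappa o_\kappa(\bar y)\,(1-\lambda(x_\kappa))\,x_\kappa,\\ \Omega(u)&=\|x\|+P\sum_i\operatorname{dist}(y_i,[0,N+1]).\end{aligned}$$

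Near any point, at most $2m$ terms of $p$ are nonzero. The Jacobian of $(1-\lambda(a))a$ has Frobenius norm at most $\sqrt k+2/\theta$. Consequently, for a deterministic $\Gamma=e^{O(h)}$,

$$|\Phi^0|+\|p\|\le\Gamma,\qquad\|\nabla_y\Phi^0\|+\|\nabla_yp\|_F\le\Gamma,\qquad\|\nabla\Phi^0\|+\|\nabla p\|_F\le\Gamma\sqrt k.\tag{5}$$

Take $P=\Gamma+1$. Call $u$ *safe* if $\bar y$ is not $1$-consistent and $x_\kappa$ is typical for every key exposed by $\bar y$.

**Lemma C.2.** There is $\rho=e^{-O(h)}$ such that $\operatorname{dist}(0,\partial_{4\rho}\Phi(u))\ge\rho$ at every safe $u$.

*Proof.* Let $B$ be the ball of radius $5\rho$ around $u$, with points written $u'=(t',y',x')$. Choose $\rho$ so that $5\rho<\zeta_h/4$ and each $\nu_\kappa$ stays within less than $0.05$ of its value at the center. In each case below we find a direction $e$ with $\langle\nabla\Phi,e\rangle\le-1/2$ almost everywhere on $B$. Its norm is $e^{O(h)}$, independently of $\rho$. The direction test then proves the lemma for small enough $\rho=e^{-O(h)}$.

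*Case 1: some $y_i$ is farther than $5\rho$ from $[0,N+1]$.* Move $y_i$ inward at unit speed. By (5), the derivative is at most $\Gamma-P=-1$.

*Case 2: $\|x\|\ge k$.* Dilating $x'$ does not decrease $\Phi^0$. The derivative of $(1-\lambda(sa))\langle v,sa\rangle$ at $s=1$ has absolute value at most $60$. Hence $\langle\nabla_x\Phi(u'),x'\rangle\ge\|x'\|-480hm$. By (5), replacing $x'$ by $x$ changes the left side by at most $e^{O(h)}\sqrt k$. Since $k\ge e^{C_0h}$, the direction $e=(0,0,-x/\|x\|)$ works.

In the remaining cases, both projections are inactive on $B$. Any key whose $o_\kappa$ is nonzero somewhere on $B$ is exposed by $y$, so its block $x_\kappa$ is typical. For such a key,

$$W(x'_\kappa)\le20\theta\quad\Longrightarrow\quad|\langle v,x'_\kappa\rangle|\le\theta(20\theta+5\rho)+5\rho\le6\rho.\tag{6}$$

*Case 3: $t\notin[h+1.5,h+4.5]$.* Here $\beta'=-1$ on $B$. Take $e=(1,\dot y,0)$, with $\dot y$ defined as follows. The ball meets at most one phase. If it meets phase $j$, consider each coordinate $i$ of level $j$ that has a box $c$ at $\ell_\infty$-distance less than $\zeta_j/2$ from $y_{<j}$. Set $\dot y_i=4N\operatorname{sign}(y^*_{i,c}-y_i)$. All other entries of $\dot y$ are zero.

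Every $\alpha\psi_\kappa$ is non-increasing along $e$ on $B$. This is immediate if no phase is met. If phase $j$ is met, there are three possibilities.

- A key of a later level has $\psi_\kappa=0$ on $B$.
- A key of an earlier level depends only on variables that do not move.
- For a key of level $j$, $\psi_\kappa(t',y')>0$ forces $c$ to be the chosen box and $\operatorname{dist}(y_i',I_\kappa)>0.1$. Then $V_\kappa$ decreases at rate $4N\ge|R_j'|$.

The term $\Omega$ is also non-increasing, since all targets lie in $[1,N]$. By (6), the derivative of $\langle v,p\rangle$ is at most $e^{O(h)}\rho$, which is at most $1/2$ for small $\rho$. The total is at most $-1/2$.

*Case 4: $t\in[h+1.5,h+4.5]$.* On $B$ we have $\alpha'=-1/4$ and all $R_j=0$. Since $y$ is not $1$-consistent, there is a largest $j$ with $\nu_j(y)\ge0.3$. Let $\kappa$ attain $\nu_j(y)$. Then $o_\kappa=\psi_\kappa=1$ on $B$.

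Let $e$ move $t$ at unit speed and move the block $x_\kappa$ along $-v$. Write $\lambda_*=\lambda(x'_\kappa)$. The maximum in $\Phi^0$ is at least $\lambda_*$ and changes at rate at most $0.1$. Using (6) and $\beta'\le h$,

$$\langle\nabla\Phi,e\rangle\le h+(-4h\lambda_*+1.6h)+\big(-4h(1-\lambda_*)+0.4h\big)+1=1-h.\qquad∎$$

Call a block *large* if its counterpart in $\bar x$ has norm at least $10\theta$. A point has at most $k^3$ large blocks. Put $\tau=200hm\theta^2$.

**Lemma C.3.** Suppose that all large blocks of $u$, and the blocks of all keys exposed by $\bar y$, are typical. Let $\mathcal K$ contain these exposed keys and every key whose address is a large block. Then, in a neighborhood of $u$:

- $|\langle v,p\rangle|<\tau$.
- $\Phi^0$ and $p$ are unchanged if $W$ is replaced by the Euclidean norm and all keys outside $\mathcal K$ are deleted. An empty maximum is read as zero.

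*Proof.* A key whose block is not large has $\lambda(\bar x_\kappa)=0$ nearby. A key not exposed by $\bar y$ has $o_\kappa=0$ nearby, because either $\nu_\kappa\le0$ or a later exposed level has $\nu_j\ge1/2$. Deleting non-adjacent keys affects $\nu_j$ nearby only where it is below $0.05$, which does not affect any $o_\kappa$.

Near a typical block, replacing $W$ by the norm leaves $\lambda$ unchanged. Finally, each block contributing to $p(u)$ has norm at most $20\theta$. So $|\langle v,p(u)\rangle|\le4h\cdot2m\cdot20\theta^2<\tau$. ∎

### C.3 Chaining the stages

Take $M=\lfloor\sqrt k\rfloor$ independent stages $\Phi_l$ with variables $u_l$. Define

$$\mathcal S_l=\{u:\operatorname{dist}(0,\partial_\rho\Phi_l(u))<\rho\},\qquad a_l(u)=\chi\big(2-\operatorname{dist}(u,\mathcal S_l)/\rho\big).$$

By Lemma C.2, a safe point is at distance at least $3\rho$ from $\mathcal S_l$. Thus $a_l=0$ near safe points.

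Add a variable $z\in(\mathbb R^S)^M$. Let $s_l$ be one coordinate of the $l$-th block of $\Pi_{2Z}(z)$, at an independent uniform position. The radius $Z$ is chosen below, independently of $S$. Fix $\ell\ge\max\{3,8\Gamma/\rho^2\}$ and put

$$\gamma_l(z)=\chi\big(2-\ell^{-1}\max\{s_l,\ 5\ell-s_1,\dots,5\ell-s_{l-1}\}\big).$$

These functions are $1/\ell$-Lipschitz and have disjoint supports. For $w=(z,u_1,\dots,u_M)$ define

$$\begin{aligned}\mathcal H(w)={}&\sum_l\gamma_l(z)\big[\Phi^0_l(u_l)+\langle v_l,p_l(u_l)\rangle\big]+\sum_l\Omega(u_l)\\&+\frac{\rho^2}{8}\|z\|-\frac{\rho^2}{2}\sum_l\Big[\min\{s_l,6\ell\}-(1-a_l(u_l))\operatorname{clip}_1(s_l)\Big].\end{aligned}\tag{7}$$

We call the last bracket the *ramp* of stage $l$. For $s_l<6\ell$, its slope in $s_l$ is $1$ when $|s_l|>1$ and is $a_l$ when $|s_l|<1$. Moreover,

$$\mathcal H(0)-\inf\mathcal H\le2\Gamma+\tfrac12\rho^2M(6\ell+1)\le M\ell.\tag{8}$$

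**Lemma C.4.** For $Z$ large enough, $|s_M|<1$ implies $\operatorname{dist}(0,\partial_{\rho/2}\mathcal H(w))\ge\rho^2/16$.

*Proof.* We apply the direction test on the ball of radius $\rho$ around $w$.

First suppose $\|z\|\ge Z$. At a point $w'$ of the ball, differentiate along the dilation of $z'$. Each ramp has derivative at most $6\ell$, and the $\gamma_l$ have derivatives of total absolute value at most $4$. Also $\|\nabla_z\mathcal H\|$ is bounded independently of $Z$ and $S$. Thus $\langle\nabla_z\mathcal H(w'),z\rangle\ge\rho^2\|z\|/8-D$ for a constant $D$ independent of $Z$ and $S$. Taking $Z\ge16D/\rho^2$ settles this case.

Now suppose $\|z\|<Z$, so the projection is inactive. If some $s_l\le5\ell$ has $|s_l|\ge2$, increase $s_l$ at unit speed. The derivative is at most

$$\Gamma/\ell+\rho^2/8-\rho^2/2\le-\rho^2/4.\tag{9}$$

Otherwise, let $l$ be the first index with $|s_l|<2$. It exists because $|s_M|<1$. All earlier $s_{l'}$ exceed $5\ell$, so $\gamma_l=1$ on the ball.

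If $u_l\in\mathcal S_l$, then $a_l=1$ on the ball and (9) applies again. If $u_l\notin\mathcal S_l$, separation gives a unit direction along which $\Phi_l$ has derivative at most $-\rho$ on the ball. The term containing $a_l$ adds at most $\rho/2$ to this derivative. ∎

### C.4 The composition and its oracle

Assign to the $2^k$ possible vectors $v$ unit codewords $e_v\in\mathbb R^{12k}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and $4^ke^{-12k/8}<1$.

For $(q,\mathbf p,\mathbf c)\in\mathbb R\times\mathbb R^k\times\mathbb R^{12k}$, put $b_v(\mathbf c)=[2\langle e_v,\mathbf c\rangle-\|\mathbf c\|]_+$ and

$$f(q,\mathbf p,\mathbf c)=q+\max_v\min\{[\langle v,\mathbf p\rangle]_+,b_v(\mathbf c)\}-\max_v\min\{[-\langle v,\mathbf p\rangle]_+,b_v(\mathbf c)\}.$$

This function is $7$-Lipschitz, positively homogeneous, and independent of all hidden choices. For $r\ge0$ it satisfies $f(q,\mathbf p,re_v)=q+\operatorname{clip}_r\langle v,\mathbf p\rangle$.

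Let $\pi=\tau^2/(k\ell^2)$ and $\xi\sim\mathrm{Bernoulli}(\pi)$. Define

$$g(w,\xi)=\Big(\mathcal H(w)-\sum_l\gamma_l\operatorname{clip}_\tau\langle v_l,p_l\rangle,\quad\sum_l\gamma_lp_l,\quad\frac{\xi\tau}{\pi}\sum_l\gamma_le_{v_l}\Big).\tag{10}$$

At most one $\gamma_l$ is nonzero, so $f(\mathbb E g(w,\xi))=\mathcal H(w)$. The variance of (10) is at most $\tau^2/\pi=k\ell^2$.

By (5) and $M\le k$, the Jacobian of the first two components has Frobenius norm at most $e^{O(h)}\sqrt k$. That of the third has norm at most $\xi\tau/(\pi\ell)$, whose second moment is $k$. Thus A2 holds with a constant $\Lambda=\Lambda_h\sqrt k$, where $1\le\Lambda_h=e^{O(h)}$ depends only on $h$.

**Lemma C.5.** Let $\mathcal N=\lfloor M/(4\pi)\rfloor$, and suppose $2\mathcal N+1<h^h$. For $S$ large enough, the output of any algorithm making at most $\mathcal N$ calls has $|s_M|<1$ with probability at least $1/2$ over the instance and the run.

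*Proof.* Fix the algorithm's coins. List its query points in order, followed by its output. For each stage, regard their components $\bar y_l$ as search queries.

A call is *informative* if $\xi=1$. A point is *early for $l$* if fewer than $l$ informative calls have been answered when it is chosen. An early point is *bad for $l$* if any of the following holds in that stage.

1. $\bar y_l$ is $1$-consistent.
2. A large block, or the block of a key exposed by this point, is atypical.
3. A large block is the address of a key not exposed by this or an earlier point.
4. $|s_l|\ge1$.

We bound the probability that the first bad point, over all stages, is bad for a given $l$. Fix all samples $\xi$ and the hidden choices of the other stages.

Define a simulated run by changing stage $l$ in (7) and (10). Keep only the keys exposed so far, and replace $W$ by the norm. Set $a_l$, $s_l$, $e_{v_l}$ and the difference $\langle v_l,p_l\rangle-\operatorname{clip}_\tau\langle v_l,p_l\rangle$ to zero.

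On the event in question, the real and simulated answers agree until the first bad point is chosen. Indeed, every point answered before then is early for $l$ and is not bad. The following facts hold in a neighborhood of it.

- Its component $u_l$ is safe, so $a_l=0$.
- Since $|s_l|<1$, the ramp of stage $l$ vanishes. Replacing $s_l$ by zero changes none of the $\gamma_{l'}$.
- Lemma C.3 justifies the other changes to the first two components of (10).
- If $\xi=0$, the third component is zero. If $\xi=1$, this is the $l'$-th informative call for some $l'<l$. Its points are early for $l'$, so $|s_{l'}|<1$ and $\gamma_l=0$.

Agreement on a neighborhood gives agreement of both values and Jacobians.

It remains to bound the four conditions in the simulated run. With the addresses fixed, its points $\bar y_l$ form a search strategy. So condition 1 has probability at most $h^{-2h}$ by Lemma C.1.

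The simulated run is independent of $v_l$. So condition 2 has probability at most $2h^h(k^3+2m)e^{-h^2/2}$.

The run does not use the position of $s_l$, or the address of a key before that key is exposed. Each point has at most $k^3$ large blocks, and at most $4Z^2$ coordinates of $\Pi_{2Z}(z)$ have absolute value at least $1$. There are finitely many keys, so the probabilities of conditions 3 and 4 tend to zero as $S\to\infty$, uniformly over algorithms.

Summing over the $M\le h^h$ stages, a bad point occurs with probability at most $1/4$. By Markov's inequality, at least $M$ calls are informative with probability at most $1/4$. Outside these two events, the output is early for $M$ and is not bad. Hence $|s_M|<1$. ∎

### C.5 Proof of Theorem 5.1

Let $h$ be the least integer with $h^h\ge\delta^{-3}\epsilon^{-8}$. Then

$$h=O\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$

Choose

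$$k=\Big\lfloor\Big(\frac{\rho^2}{336\Lambda_h\epsilon}\Big)^2\Big\rfloor,\qquad\ell=\frac{\rho}{2\delta}.$$

Since $e^{O(h)}=\epsilon^{-o(1)}$, all the requirements on $k$ and $\ell$ hold for small $\epsilon$. Also $\tau=200h^3m/k$, so

$$\delta^{-2}\epsilon^{-7}e^{-O(h)}\ \le\ \mathcal N=\Big\lfloor\frac{Mk^3\ell^2}{4(200h^3m)^2}\Big\rfloor\ \le\ \delta^{-2}\epsilon^{-7}.$$

In particular, $2\mathcal N+1<h^h$.

Use the outer function $f/7$, the inner samples $g(\ell w,\xi)/(\Lambda\ell)$, and the starting point $0$. The objective is

$$F(w)=\frac{\mathcal H(\ell w)}{7\Lambda\ell}.$$

By (8) and Section C.4, Assumption 3.2 holds with $C_f=C_g=\sigma=\Delta=1$. The inner dimension is $d_1=13k+1$. By Lemma C.4, whenever $|s_M|<1$ at $\ell w$,

$$\operatorname{dist}(0,\partial_\delta F(w))\ge\frac{\rho^2}{112\Lambda}\ge3\epsilon.$$

Suppose an algorithm makes at most $\mathcal N/8$ calls in expectation on every instance. It exceeds $\mathcal N$ calls with probability at most $1/8$. Apply Lemma C.5 to the algorithm stopped after $\mathcal N$ calls. The original output then has $|s_M|<1$ with probability at least $3/8$.

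Averaged over the random instance, its expected stationarity measure is at least $9\epsilon/8>\epsilon$. The algorithm therefore fails on some instance. ∎
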